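# The Asynchronous Method of Multipliers Must Wait for the Commute Time of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous method of multipliers (ASYMM) of Farina, Garulli, Giannitrapani and Notarstefano, multiplier updates are triggered by a distributed logic-AND whose depth is the diameter of the graph. This paper determines, up to absolute constants, the depth at which the delay of the logic-AND guarantees convergence by itself, whatever the local stopping tests and the order of the awakenings. Consider smooth strongly convex costs and constant penalties that are not small relative to the variation of the curvature. On every graph, the answer is the largest commute time $T$ of the random walk if the decision variable is scalar. In higher dimension it is $\kappa T$, where $\kappa$ bounds the local condition numbers. The scalar lower bound holds for the original stopping test and every sequence of tolerances. In particular, ASYMM with constant penalties can diverge exponentially on a strongly convex quadratic problem over every connected graph with at least 258 nodes.

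## 1 Introduction

A distributed method of multipliers has to decide when the minimization of the augmented Lagrangian should give way to a multiplier update. In the ASYMM algorithm, proposed in [1] and applied to learning problems in [2], this decision is taken without a coordinator. Each node raises a flag when a local test is passed, and a logic-AND protocol propagates the flags through a table with $d_G$ rows, where $d_G$ is the graph diameter. Any larger number $m$ of rows can also be used. Since the nodes keep descending while the table fills up, the *depth* $m$ prescribes an amount of work. It is then natural to ask which depth makes this work sufficient for convergence.

Several results are available on multiplier methods with a limited amount of primal work. In [3], one Gauss–Seidel sweep in a fixed order is shown to suffice for consensus constraints. This fails for general linear constraints [4], and convergence is recovered in [5] by means of a small dual step and an error bound. A relative error criterion, which uses the whole gradient of the augmented Lagrangian, is given in [6].

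The closest works are [7, 8]. In [7], linear convergence is proved when each inner loop contracts the distance to the exact minimizer by a prescribed factor. This is verified for synchronous updates and, in expectation, for Poisson clocks. The resulting number of inner iterations grows without bound with the ratio of the penalty to the strong convexity constant. In [8], a problem-dependent constant number of sweeps is shown to suffice for quadratic programs. These are sufficient conditions, and they concern regular or random schedules.

Asynchrony is known to cause difficulties of its own. Counterexamples in which the agents hold different multipliers are presented in [9, 10]. In [11] it is pointed out that local termination conditions need not imply a global one.

The contribution of this paper is a pair of matching bounds on the depth, valid on every weighted graph. Let $T$ be the largest commute time of the random walk whose conductances are the penalties. Let $\kappa$ bound the local condition numbers, with $\kappa=1$ for scalar problems regardless of their conditioning.

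- A depth of $50\kappa\bar T$ gives linear convergence for all schedules and all stopping tests (Theorem 6). Here $\bar T$ is $T$ plus a term that vanishes as the penalties are scaled up. No bound is imposed on how many times a node updates while another one sleeps.
- A depth below $T/32$ allows exponential divergence on a scalar quadratic problem, with the test of [1] and any tolerances (Theorem 7).
- In dimension two or more, the factor $\kappa$ is also necessary if all stopping tests are to be covered (Theorem 10).

In the divergent runs, all primal steps use consistent multipliers. The instability is produced by solving one subproblem out of three much more accurately than the other two.

Section 2 introduces the problem and Section 3 the algorithm. The sufficient depth is derived in Section 4 and the lower bounds in Section 5. Section 6 discusses the scope of the results.

## 2 Set-up and Preliminaries

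### 2.1 Notation and definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and diameter $d_G$. Each edge carries two positive penalties $\rho_{ij},\rho_{ji}$. Set
$$w_{ij}=\rho_{ij}+\rho_{ji},\qquad w_i=\sum_{j\in\mathcal N_i}w_{ij},$$
and $w_{ij}=0$ if $i$ and $j$ are not neighbors. For $u=(u_1,\dots,u_N)$, with scalar or vector entries, define
$$(Lu)_i=\sum_jw_{ij}(u_i-u_j),\qquad \|u\|_L^2=\langle u,Lu\rangle,\qquad \|u\|_1=\sum_i\|u_i\|,$$
where $\|\cdot\|$ is the Euclidean norm. The smallest positive eigenvalue of $L$ is denoted by $\lambda_2$, and the indicator vector of node $i$ by $\mathbf 1_i$.

Let $R$ be the largest effective resistance between two nodes. Equivalently, $R$ is the least constant such that
$$\|u_i-u_j\|\le\sqrt R\,\|u\|_L\qquad\text{for all }u,i,j.\tag{1}$$
By the commute time identity [12],
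$$T=R\sum_iw_i$$
is the largest expected duration of a round trip between two nodes, for the walk with transition probabilities $w_{ij}/w_i$. It does not change when all penalties are multiplied by the same constant.

**Lemma 1.** *It holds that $T\ge2d_G^2$ and $T\ge2(N-1)$. Hence $T\ge2d_G\sqrt{N-1}$.*

*Proof.* Let $u_i$ be the distance of $i$ from an endpoint of a diameter. Then $\|u\|_L^2\le\frac12\sum_iw_i$, and (1) gives the first bound. Foster's identity (see [13]) states that the effective resistances $R_{ij}$ satisfy $\sum_{\{i,j\}\in\mathcal E}w_{ij}R_{ij}=N-1$. This gives the second bound. ∎

### 2.2 Distributed optimization problem

The nodes have to minimize $F(x)=\sum_if_i(x_i)$, with $x_i\in\mathbb R^n$, subject to $x_i=x_j$ on every edge. This is the problem of [1] without local constraints.

**Assumption 1** (Costs). Each $f_i$ is of class $C^2$, and $\mu_iI\preceq\nabla^2f_i\preceq\ell_iI$ with $\mu_i>0$.

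Denote the solution by $x^\star$ and the optimal value by $F^\star$. Set $\mu=\min_i\mu_i$, $\ell=\max_i\ell_i$, $s_i=\ell_i-\mu_i$, and
$$\bar T=R\sum_i(w_i+2s_i),\qquad \kappa=\begin{cases}1,&n=1,\\ \max_i\ell_i/\mu_i,&n\ge2.\end{cases}$$
For instance, $T\le\bar T\le3T$ whenever $w_i\ge s_i$ for all $i$.

Let $\nu_{ij}$ be the multiplier that node $i$ associates with $x_i=x_j$, and let $y_i=\sum_{j\in\mathcal N_i}(\nu_{ij}-\nu_{ji})$. The possible values of $y$ are exactly those with $\sum_iy_i=0$. The augmented Lagrangian of [1] reads
$$\mathcal L(x,y)=F(x)+\langle y,x\rangle+\tfrac12\|x\|_L^2 .$$
Its gradient with respect to $x$ is denoted by $q$. The penalties are constant, except in Section 5.3.

## 3 ASYMM with a Logic-AND of Arbitrary Depth

### 3.1 The algorithm

Fix an integer $m\ge d_G$. The column that a node broadcasts in the logic-AND of [1] consists of ones followed by zeros. It can therefore be represented by a counter, as in the termination protocol of [14]. Node $i$ stores a flag, a counter $c_i$, and the last counter $c_{ij}$ received from each neighbor. At the beginning of each of its cycles, the flag is down and these counters are zero.

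Node $i$ is *ready* if $c_i=m$ and $c_{ij}=m$ for all $j\in\mathcal N_i$, or if it has received a new multiplier during its current cycle. When it wakes up, it does nothing if it has already updated its multipliers in this cycle. Otherwise it performs the following tasks, in order.

1. *Primal step.* If it is not ready, it sets $x_i\leftarrow x_i-q_i/\Lambda_i$, where $\Lambda_i=\ell_i+w_i$. It may then raise its flag, which stays up for the rest of the cycle. If the flag is up, it sets $c_i\leftarrow\min\{m,\,1+\min_{j\in\mathcal N_i}c_{ij}\}$. It broadcasts $x_i$ and $c_i$.
2. *Multiplier step.* If it is now ready, it sets $\nu_{ij}\leftarrow\nu_{ij}+\rho_{ij}(x_i-x_j)$ and sends $\nu_{ij}$ to each $j\in\mathcal N_i$.

A node begins a new cycle as soon as it has made its multiplier step and has received the new multipliers of all its neighbors. This algorithm will be called ASYMM($m$).

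**Assumption 2** (Timers). Nodes wake up one at a time, and finitely many awakenings occur in any bounded time interval. The time between two awakenings of a node is bounded. Messages are delivered immediately.

**Assumption 3** (Flags). In each cycle, a node makes only finitely many primal steps with its flag down.

The algorithm of [1] has $m=d_G$ and uses the *gradient test*: in cycle $k$, node $i$ raises its flag if $\|q_i\|\le\epsilon_i^k$ just after its own step. If all tolerances $\epsilon_i^k$ are positive, this test satisfies Assumption 3, because Proposition 4 below gives $q\to0$ in a cycle that never ends.

### 3.2 Levels

The work done within a cycle is measured by *levels* $\tau_i$. All levels start from zero, and every primal step of node $i$ belonging to that cycle sets
$$\tau_i\leftarrow1+\min_{j\in\mathcal N_i}\tau_j .$$

**Lemma 2.** *Levels never decrease, the levels of two neighbors differ by at most one, and a step raises a level by at most two. At the first multiplier step of a cycle, all levels are at least $m-d_G+1$.*

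*Proof.* The inequalities $\tau_i\le1+\min_{j\in\mathcal N_i}\tau_j$ hold initially. If they hold before a step, the step cannot lower a level, and so they hold afterwards. The first three claims follow.

By induction, $c_i\le\tau_i$ and $c_{ij}\le\tau_j$. The first multiplier step of a cycle is triggered by the counters. Thus the node making it and all its neighbors have level at least $m$. Every node is within distance $d_G-1$ of this set. ∎

In particular, all nodes have entered a cycle before any of them makes its multiplier step. After a node has made that step, neither it nor its neighbors make further primal steps in that cycle. Moreover, no node starts the next cycle before its neighbors have made their multiplier steps.

The steps can therefore be sorted by cycle, as in [1, Theorem 8]. Cycle $k$ applies a sequence of primal steps to $\mathcal L(\cdot,y^k)$, leading from $x^k$ to $x^{k+1}$, and then sets
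$$y^{k+1}=y^k+Lx^{k+1}.\tag{2}$$
Under Assumptions 2 and 3 every cycle ends. Indeed, once all flags are up the counters grow until some node is ready, and readiness then spreads through the graph.

## 4 Convergence Analysis

The analysis has three parts. The levels are first shown to control $\|q\|_1$. This norm is then shown to control the error in the multiplier update. Finally, the error is absorbed by a Lyapunov function. Assumption 1 holds throughout this section.

### 4.1 A gradient bound from the depth alone

Let $r$ be the vector with entries $r_i=\|q_i\|$, and let $\omega_i=w_i+2s_i$. A superscript $+$ denotes a value after a step.

**Lemma 3.** *A primal step of length $\delta$ at node $i$ satisfies*
$$r_i^+\le s_i\delta,\qquad r^+\le r-\delta L\mathbf 1_i\quad\text{(componentwise)},\tag{3}$$
*and it decreases $\mathcal L$ by at least $\omega_i\delta^2/4$.*

*Proof.* Let $\Delta=-q_i/\Lambda_i$ be the displacement, and let $H$ be the average of $\nabla^2f_i$ along it. Then
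$$q_i^+=q_i+(H+w_iI)\Delta=(H-\ell_iI)\Delta,$$
so that $r_i^+\le s_i\delta$. Since $r_i=\Lambda_i\delta\ge(w_i+s_i)\delta$, it also holds that $r_i^+\le r_i-w_i\delta$. For $j\ne i$ one has $q_j^+=q_j-w_{ij}\Delta$. This proves (3). By the descent lemma, the decrease is at least $\Lambda_i\delta^2/2\ge\omega_i\delta^2/4$. ∎

The next result is the key estimate. Its proof keeps track of the total distance traveled by each node, which plays the role of the odometer of a sandpile [15].

**Proposition 4.** *Consider any finite sequence of primal steps with fixed $y$. Suppose that it decreases $\mathcal L$ by $D$, and brings all levels from zero to at least $p$. Then the final gradient satisfies*
$$(2p-\bar T)\,R\,\|q\|_1^2\le4\bar TD.\tag{4}$$

*Proof.* Let step $t=1,\dots,h$ be made by node $i_t$ and have length $\delta_t$. Let $r^t$ be the value of $r$ after step $t$, and set
$$Q=\sum_ir_i^h,\qquad U^t=\sum_{t'>t}\delta_{t'}\mathbf 1_{i_{t'}},\qquad U=U^0 .$$

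*Some node travels far.* Consider $\Psi=\sum_i\tau_ir_i$, which is zero at the beginning and at least $pQ$ at the end. Suppose that node $i$ has level $\tau$ and makes a step of length $\delta$. By Lemmas 2 and 3, the increase of $\Psi$ is at most
$$\tau(r_i^+-r_i)+2r_i^++(\tau+1)w_i\delta\le\omega_i\delta .$$
Therefore $\sum_i\omega_iU_i\ge pQ$. Since $\sum_i\omega_i=\bar T/R$, one has $\max_iU_i\ge pQR/\bar T$. By (1),
$$\min_iU_i\ge\frac{pQR}{\bar T}-\sqrt R\,\|U\|_L.\tag{5}$$

*Travel forces descent.* Fix $t$ and write $i=i_t$. Summing (3) over the later steps gives
$$r_i^h\le r_i^t-(LU^t)_i\le s_i\delta_t-(LU^t)_i .$$
It follows that
$$\|U^{t-1}\|_L^2-\|U^t\|_L^2=w_i\delta_t^2+2\delta_t(LU^t)_i\le\omega_i\delta_t^2-2\delta_tr_i^h .$$
Summing over $t$ and using the last claim of Lemma 3, one obtains
$$\|U\|_L^2+2\sum_iU_ir_i^h\le4D.\tag{6}$$

Finally, (5) and (6) yield
$$4D\ge\|U\|_L^2-2\sqrt R\,Q\|U\|_L+\frac{2pRQ^2}{\bar T}\ge RQ^2\Big(\frac{2p}{\bar T}-1\Big).\qquad∎$$

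*Remark 1.* Proposition 4 takes the place of [1, Lemma 9 and Proposition 10], where the gradient is bounded by a multiple of the local tolerances. That bound does not hold as stated. For $\Phi(u)=u_1^2-u_1u_2+u_2^2$, coordinate steps of size $1/2$ lead from $(0,1)$ to $(\frac12,1)$ and then to $(\frac12,\frac14)$. Each partial derivative vanishes just after its own step, so every tolerance is met. Yet the final gradient is $(\frac34,0)$. The equivalence result [1, Theorem 8] is not affected.

### 4.2 The error in the multiplier update

The following lemma adapts the classical $L^1$ estimate for semilinear elliptic equations [16]. It is the only point of the convergence proof at which the dimension $n$ matters.

**Lemma 5.** *Let $\bar x$ minimize $\mathcal L(\cdot,y)$, and let $q$ be the gradient at $x$. Then*
$$\|x-\bar x\|_L^2\le4\kappa R\,\|q\|_1^2 .$$

*Proof.* Set $u=x-\bar x$ and $g_i=\nabla f_i(x_i)-\nabla f_i(\bar x_i)$, so that $q=Lu+g$. It holds that
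$$\langle g_i,u_i\rangle\ge\|g_i\|\,\|u_i\|/\sqrt\kappa .$$
For $n=1$, this is the monotonicity of $f_i'$. For $n\ge2$, it follows by multiplying $\langle g_i,u_i\rangle\ge\mu_i\|u_i\|^2$ and $\langle g_i,u_i\rangle\ge\|g_i\|^2/\ell_i$.

Let $\hat u_i=u_i/\|u_i\|$, with $\hat u_i=0$ if $u_i=0$. Since $\langle u_i-u_j,\hat u_i-\hat u_j\rangle\ge0$, one has $\langle Lu,\hat u\rangle\ge0$. Hence
$$\|g\|_1\le\sqrt\kappa\,\langle g,\hat u\rangle\le\sqrt\kappa\,\langle q,\hat u\rangle\le\sqrt\kappa\,\|q\|_1,$$
and $\|Lu\|_1\le2\sqrt\kappa\,\|q\|_1$. The entries of $Lu$ sum to zero, so (1) gives
$$\|u\|_L^2=\sum_i\langle(Lu)_i,u_i-u_1\rangle\le2\sqrt{\kappa R}\,\|q\|_1\|u\|_L.\qquad∎$$

### 4.3 A sufficient depth

Let $\varphi(y)=\min_x\mathcal L(x,y)$. Following the idea in [5] of adding a primal and a dual gap, define
$$V_k=\big[\mathcal L(x^k,y^k)-\varphi(y^k)\big]+3\big[F^\star-\varphi(y^k)\big].$$
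Both brackets are nonnegative, because $F^\star=\mathcal L(x^\star,y^k)$.

**Theorem 6.** *Let Assumptions 1–3 hold and let $m\ge50\kappa\bar T$. Then every run of ASYMM($m$) satisfies*
$$\|x^k-x^\star\|^2\le\frac{4V_0}{\mu}(1-\eta)^k,\qquad \frac1\eta=\max\Big\{6+\frac1{8\mu R},\ 3+\frac{3\ell}{\lambda_2}\Big\},$$
*and $y^k\to-\nabla F(x^\star)$.*

*Proof.* Let $\bar x^k$ minimize $\mathcal L(\cdot,y^k)$. Let $D$ be the decrease of $\mathcal L(\cdot,y^k)$ in cycle $k$, and let $Q$ be the final value of $\|q\|_1$. Set
$$\alpha=\|\bar x^k\|_L,\qquad e=\|x^{k+1}-\bar x^k\|_L .$$
By Lemma 2, Proposition 4 applies with $p=m-d_G+1$. Since $2d_G\le T\le\bar T$, one has $2p-\bar T\ge96\kappa\bar T$. Together with Lemma 5, this gives
$$Q^2\le\frac{D}{24\kappa R},\qquad e^2\le\frac D6.\tag{7}$$

By convexity of $F$, $\mathcal L(u,y^k)\ge\varphi(y^k)+\frac12\|u-\bar x^k\|_L^2$ for all $u$. Adding $\langle Lx^{k+1},u\rangle$ and minimizing over $u$, one finds
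$$\varphi(y^{k+1})-\varphi(y^k)\ge\langle Lx^{k+1},\bar x^k\rangle-\tfrac12\|x^{k+1}\|_L^2=\tfrac12(\alpha^2-e^2).$$
The update (2) increases $\mathcal L$ by $\|x^{k+1}\|_L^2\le(\alpha+e)^2$. Therefore
$$V_{k+1}-V_k\le-D+(\alpha+e)^2-2(\alpha^2-e^2)\le-D-\frac{\alpha^2}2+5e^2\le-\frac D6-\frac{\alpha^2}2.\tag{8}$$

It remains to bound $V_k$ in terms of $D$ and $\alpha$. Strong convexity and (7) give
$$\mathcal L(x^k,y^k)-\varphi(y^k)\le D+\frac{Q^2}{2\mu}\le\Big(1+\frac1{48\mu R}\Big)D.$$
Let $\hat x$ be the orthogonal projection of $\bar x^k$ onto the consensus subspace. Then
$$F^\star-\varphi(y^k)\le\mathcal L(\hat x,y^k)-\mathcal L(\bar x^k,y^k)\le\frac\ell2\|\hat x-\bar x^k\|^2+\frac{\alpha^2}2\le\frac12\Big(1+\frac\ell{\lambda_2}\Big)\alpha^2 .$$
These two bounds and (8) imply $V_{k+1}\le(1-\eta)V_k$.

By strong convexity, $V_k\ge\frac\mu2\big(\|x^k-\bar x^k\|^2+\|x^\star-\bar x^k\|^2\big)$. This proves the first claim and shows that $\bar x^k\to x^\star$. The second claim follows from $y^k=-\nabla F(\bar x^k)-L\bar x^k$. ∎

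*Remark 2.* If a primal step minimizes $\mathcal L$ exactly with respect to $x_i$, then $r_i^+=0$, $r_i\ge w_i\delta$, and the decrease is at least $w_i\delta^2/2$. Lemma 3 then holds with $s_i=0$. For this variant, $m\ge50\kappa T$ suffices for penalties of any size.

## 5 Divergence at Smaller Depths

The examples in Sections 5.1 and 5.2 use quadratic costs and a periodic sequence of steps that does not depend on the state. One period then acts on $(x,y)$ by a linear map. The algorithm is said to *diverge exponentially* if this map has spectral radius greater than one on the space $\sum_iy_i=0$. In that case, by (2), $\limsup_k\|x^k\|^{1/k}>1$ for all initial conditions outside a proper subspace.

All cycles are closed in the same way. As soon as one node makes a multiplier step, the others wake up once each, in order of distance from it. Each of them is ready, so no further primal step occurs. A *sweep* is a sequence of awakenings in the order $1,\dots,N$.

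### 5.1 Scalar problems

**Theorem 7.** *Consider any connected graph, any constant penalties, and any depth with $d_G\le m<T/32$. There exist scalar costs $f_i(x_i)=\ell_ix_i^2/2$, with $\ell_i>0$, and a periodic schedule, such that ASYMM($m$) with the gradient test diverges exponentially. The iterates are the same for all choices of the tolerances $\epsilon_i^k$.*

*Proof.* For such costs a primal step makes $q_i$ zero. Thus every flag is raised at the first step of its node, and $c_i=\min\{m,\tau_i\}$. The sequence of steps is consequently independent of the state, the tolerances and the curvatures.

*Choice of a node.* Choose $a,b$ and a scalar vector $\psi$ attaining equality in (1), normalized so that $\psi_a=0$, $\psi_b=1$ and $\|\psi\|_L^2=1/R$. Notice that $\psi_i^2+(1-\psi_i)^2\ge\frac12$. After possibly exchanging $a$ with $b$ and $\psi$ with $1-\psi$, one has $\sum_iw_i\psi_i^2\ge T/(4R)$. Setting $g=(1-4/T)^2$, it follows that
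$$2\sum_{j<i}w_{ij}\psi_i\psi_j=\sum_iw_i\psi_i^2-\frac1R\ge\sqrt g\sum_iw_i\psi_i^2.\tag{9}$$
The graph without $a$ is connected. Otherwise, since resistances in series add, some node would have resistance greater than $R$ from $b$.

*Costs.* Take $\ell_a=1/\vartheta$ and $\ell_i=\vartheta$ for $i\ne a$. Each step is a linear map that extends continuously to $\vartheta=0$, where a step of node $a$ sets $x_a=0$. By continuity of the spectral radius, it suffices to find a divergent schedule for $\vartheta=0$ on the invariant subspace $x_a=0$.

Drop coordinate $a$, and let $L_a$ be the corresponding positive definite submatrix of $L$. Set $\zeta=L_a^{-1}y$ and $u=x+\zeta$. A step of node $i\ne a$ is the averaging
$$u_i\leftarrow\sum_{j\ne a}\frac{w_{ij}}{w_i}u_j .$$
If $G$ is the product of these nonnegative matrices over a cycle, then (2) shows that the cycle acts as
$$\zeta^+=G(x+\zeta),\qquad x^+=\zeta^+-\zeta.\tag{10}$$

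*Short cycles.* A short cycle repeats sweeps until the first multiplier step. After $j$ sweeps all levels are at least $j$, so this happens within $m$ sweeps. Let $G$ be the matrix of a short cycle. Its spectral radius is bounded below by a standard comparison argument for nonnegative matrices (cf. [17]).

For $i,j\ne a$, consider the matrix with entries $w_{ij}/w_i$ for $j<i$, entries $w_{ij}/(gw_i)$ for $j>i$, and zero diagonal. It is nonnegative and irreducible. Let $\theta$ be its Perron root and $v>0$ a corresponding eigenvector. Multiply the $i$-th eigenvector equation by $w_i\psi_i^2/v_i$ and sum. This gives
$$\theta\sum_iw_i\psi_i^2=\sum_{j<i}w_{ij}\Big(\psi_i^2\frac{v_j}{v_i}+\psi_j^2\frac{v_i}{gv_j}\Big)\ge\frac2{\sqrt g}\sum_{j<i}w_{ij}\psi_i\psi_j ,$$
where the indices differ from $a$. By (9), $\theta\ge1$. Hence
$$g\,w_iv_i\le\sum_{j<i}w_{ij}\,gv_j+\sum_{j>i}w_{ij}v_j .$$
By induction on $i$, a complete or interrupted sweep maps any $u\ge v$ to a vector that is at least $gv$. Thus $Gv\ge g^mv$, and the spectral radius of $G$ is at least $g^m$.

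*Long cycles.* In a long cycle, node $a$ sleeps while the other nodes perform $J$ sweeps. By Lemma 2, no multiplier step can occur during this time. Ordinary sweeps then follow until the cycle ends. The Gauss–Seidel method converges for $L_a$, and every step is nonexpansive in the norm induced by $L_a$. So the matrix of a long cycle tends to zero as $J\to\infty$.

*One period.* A period consists of a long cycle followed by two short ones. In the limit $J\to\infty$, (10) gives
$$(x,\zeta)\mapsto(-\zeta,\,0)\mapsto(-G\zeta,\,-G\zeta)\mapsto(G\zeta-2G^2\zeta,\,-2G^2\zeta).$$
The spectral radius of this map is at least
$$2g^{2m}=2(1-4/T)^{4m}\ge2(1-16m/T)>1.$$
The proof is completed by fixing a sufficiently large $J$ and then a sufficiently small $\vartheta>0$. ∎

**Corollary 8.** *The conclusion of Theorem 7 holds for the original depth $m=d_G$, with any constant penalties, on every connected graph with $N\ge258$ or $d_G\ge17$.*

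*Proof.* In both cases, Lemma 1 gives $T>32d_G$. ∎

### 5.2 Vector problems

For $n\ge2$, two nodes can have nearly parallel directions of high curvature. This slows down the primal descent by a further factor of order $\kappa$.

Let $F(x)=\frac12\langle x,Hx\rangle$, with $H\succeq0$ block diagonal and $K=H+L\succ0$. In this subsection, adjoints and operator inequalities refer to $\langle u,v\rangle_K=\langle u,Kv\rangle$. Set
$$B=K^{-1}L,\qquad\zeta=K^{-1}y .$$
The operator $B$ is self-adjoint and positive semidefinite, and the admissible values of $\zeta$ form its range.

A step of node $i$ multiplies $x+\zeta$ by $P_i=I-E_iK/\Lambda_i$, where $E_i$ is the coordinate projection on block $i$. Each $P_i$ is self-adjoint, with $0\preceq P_i\preceq I$. If $G$ is the product of the $P_i$ over a cycle and $C=I-G$, then the cycle acts as
$$x^+=x-C(x+\zeta),\qquad\zeta^+=\zeta+Bx^+.\tag{11}$$

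Short cycles are now arranged so that $G$ is self-adjoint. Let $\sigma$ be the sequence $1,\dots,N,N,\dots,1$. Suppose that $\sigma$ is repeated and each flag is raised at the first step of its node. The primal steps made before the first multiplier step then form a sequence $\sigma^j\pi$, where $2j\le m$ and $\pi$ is a possibly empty initial part of $\sigma$.

A *symmetric cycle* first performs $\pi$ backwards with all flags down, which leaves all counters at zero. It then performs $\sigma^j\pi$ as just described.

**Lemma 9.** *For a symmetric cycle, $C$ is self-adjoint, $0\preceq C\preceq I$, and*
$$\langle v,Cv\rangle_K\le25\,m\sum_i\frac{\|(Kv)_i\|^2}{\Lambda_i}\qquad\text{for all }v.$$

The proof is given in the Appendix.

**Theorem 10.** *Consider any connected graph and any constant penalties. Let $n\ge2$, $\kappa_0\ge1$ and*
$$d_G\le m\le\frac{\kappa_0T}{3\cdot10^6}.$$
*There exist quadratic costs with $\kappa\le\kappa_0$ and $\bar T\le T+164$, and periodic awakenings and flag times, such that Assumptions 1–3 hold and ASYMM($m$) diverges exponentially.*

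*Proof.* If $m<T/32$, apply Theorem 7 in each coordinate. Otherwise set $t=180\sqrt{m/T}>31$. Multiplying costs, penalties and multipliers by a common constant does not change the primal iterates, $\kappa$, $T$ or $\bar T$. It can thus be assumed that $R=1$, so that $\sum_iw_i=T$.

*Costs.* Let $n=2$, and let $a,b$ be at effective resistance one. Take
$$f_a(\xi)=20(\xi_1/t-\xi_2)^2+\xi_2^2/4,\qquad f_b(\xi)=20(\xi_1/t+\xi_2)^2+\xi_2^2/4,$$
and $f_i(\xi)=\vartheta\|\xi\|^2/2$ at the other nodes. Let $\mu_i,\ell_i$ be the extreme eigenvalues of the Hessians. At $a$ and $b$, the Hessian has trace at most $41$ and determinant $20/t^2$. Hence $\kappa\le85t^2\le\kappa_0$ and $\bar T\le T+164$.

For $n>2$, give the additional coordinates curvature $1$ at $a,b$ and $\vartheta$ elsewhere. This changes neither these bounds nor the evolution of the first two coordinates. By continuity, it suffices to treat $n=2$ and $\vartheta=0$, where $K$ is still positive definite.

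*One period.* A period consists of a long cycle and two symmetric cycles. In the long cycle the flags stay down for $J$ sweeps. They are then raised, and sweeps continue until the cycle ends. Cyclic block descent converges on a positive definite quadratic, so the matrix $G$ of this cycle tends to zero as $J\to\infty$.

In this limit, three applications of (11) show that the state after one period depends only on the initial $\zeta$. The new value of $\zeta$ is $M\zeta$, where
$$M=I-3B+4BCB-BC^2B-BCBCB$$
and $C$ refers to a symmetric cycle. The operator $M$ is self-adjoint, leaves the range of $B$ invariant, and satisfies
$$M\preceq I-3B+4BCB.\tag{12}$$
It is therefore enough to find $z$ in the range of $B$ with $\langle z,Mz\rangle_K<-\|z\|_K^2$.

*A test vector.* Let $\psi$ be the potential with $\psi_a=1$, $\psi_b=-1$ and $L\psi=2(\mathbf 1_a-\mathbf 1_b)$. Define $z$, $u$ and $v$ by
$$z_i=(t,\psi_i),\qquad u_i=(t/16,\,0),\qquad(Kv)_i=\frac{5w_i}{tT}\,(1,0).$$
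Direct computation gives
$$Kz=\tfrac52(\mathbf 1_a-\mathbf 1_b)\otimes(0,1),\qquad Bz=\tfrac45z,\qquad\|z\|_K^2=5,$$
$$K(z+u)=\tfrac5{2t}(\mathbf 1_a+\mathbf 1_b)\otimes(1,0),\qquad\|u\|_K=\sqrt5/4.$$

The vector $K(v-z-u)$ is $5/t$ times a difference of two probability vectors, placed in the first coordinate. By (1), its inner product with any $x$ is at most $(5/t)\|x\|_L\le(5/t)\|x\|_K$. Thus $\|v-z-u\|_K\le5/t$.

Since $\Lambda_i\ge w_i$, Lemma 9 gives $\langle v,Cv\rangle_K\le625m/(t^2T)=(25/180)^2$. As $0\preceq C\preceq I$, the triangle inequality yields
$$\langle z,Cz\rangle_K^{1/2}\le\frac{25}{180}+\frac5{31}+\frac{\sqrt5}4<0.86 .$$
In particular $\langle z,Cz\rangle_K<3/4$. By (12),
$$\langle z,Mz\rangle_K<5-12+\frac{64}{25}\cdot\frac34<-5 .$$
So $M$ has an eigenvalue below $-1$ on the range of $B$. A large finite $J$ and a small $\vartheta>0$ give the required example. ∎

The upper and lower bounds can now be combined. Call a depth $m\ge d_G$ *safe* for a class of costs if every run satisfying Assumptions 2 and 3 converges to the solution, for all costs in the class.

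**Corollary 11.** *Fix a connected graph, constant penalties, a dimension $n$ and $\kappa_0\ge1$. Consider the costs satisfying Assumption 1, $\ell_i\le\kappa_0\mu_i$ for all $i$, and $\sum_is_i\le41\sum_iw_i$. The least safe depth for this class is*
$$\Theta(T)\ \text{ if }n=1,\qquad\Theta(\kappa_0T)\ \text{ if }n\ge2,$$
*with absolute implied constants.*

*Proof.* The last condition on the costs is equivalent to $\bar T\le83T$, so Theorem 6 gives the upper bounds. Since $T\ge2$, the examples of Theorems 7 and 10 belong to the respective classes. They give the lower bounds. ∎

With equal penalties, $T$ is of order $N$ on a complete graph, $N\log N$ on a square grid, and $N^2$ on a path. The corresponding diameters are of order $1$, $\sqrt N$ and $N$.

### 5.3 Increasing penalties

In [1], $\rho_{ij}$ is multiplied by $\beta$ after a multiplier step whenever $\|x_i^{k+1}-x_j^{k+1}\|>\gamma\|x_i^k-x_j^k\|$. Constant penalties correspond to $\beta=1$. Large penalties are known to make alternating direction methods stall [18]. The next example shows that, for this reason, taking $\beta>1$ does not restore convergence to the solution, even at arbitrarily large depths.

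**Proposition 12.** *Let $\beta>1$, $0<\gamma<1$ and $m=2p-1$, with $p$ a positive integer. Consider two nodes with $f_1=0$ and $f_2(x_2)=x_2^2/2$, using the gradient test and the above penalty rule. For all sufficiently large initial penalties and all $x_2^0\ne0$, there is a periodic schedule along which $x^k$ converges to a feasible point that is not optimal.*

*Proof.* Let each cycle consist of $p$ pairs of primal steps in the order $1,2$. Node 2 is then ready, and both multiplier steps follow. Denote by $W_k$ the value of $w_{12}$ in cycle $k$, and set $\theta_k=(W_k/(W_k+1))^p$. Assume that $W_0$ is large enough that $\theta_0>\gamma$.

The two steps are $x_1\leftarrow x_2-y_1/W_k$ and $x_2\leftarrow(W_kx_1+y_1)/(W_k+1)$. Hence $x_2^{k+1}=\theta_kx_2^k$ and $y_1^{k+1}=x_2^{k+1}$. For $k\ge1$, (2) then gives
$$x_1^{k+1}-x_2^{k+1}=(\theta_k-1)x_2^k/W_k .$$
If $k\ge2$ and $W_k=W_{k-1}$, the ratio of the last two residuals is $\theta_k>\gamma$, so that $W_{k+1}=\beta W_k$. Thus $\sum_k1/W_k<\infty$ and $\prod_k\theta_k>0$. Both variables converge to the same nonzero limit, whereas the solution is zero. ∎

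## 6 Conclusions

The logic-AND of ASYMM needs a depth of $d_G$ to collect the flags, but a depth of order $\kappa T$ to guarantee convergence. At that depth the local tolerances can be dropped altogether. In counter form, the protocol requires only $O(\log m)$ bits per message.

The negative results apply to any problem class containing the quadratic examples, including the nonconvex constrained class of [1]. The convergence theorem is restricted to strongly convex costs, constant penalties and consensus constraints. The factor $T$ has been shown to be necessary for the gradient test itself. The proof that the additional factor $\kappa$ is necessary uses freely chosen flag times, and whether that factor is needed under the gradient test with vanishing tolerances is left open. The numerical constants have not been optimized.

## References

[1] F. Farina, A. Garulli, A. Giannitrapani, and G. Notarstefano, "A distributed asynchronous method of multipliers for constrained nonconvex optimization," *Automatica*, vol. 103, 2019. arXiv:1806.05181.

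[2] F. Farina, S. Melacci, A. Garulli, and A. Giannitrapani, "Asynchronous distributed learning from constraints," arXiv:1911.05473.

[3] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," in *IEEE Conference on Decision and Control*, 2012.

[4] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, 2016.

[5] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Mathematical Programming*, vol. 162, 2017.

[6] J. Eckstein and P. J. S. Silva, "A practical relative error criterion for augmented Lagrangians," *Mathematical Programming*, vol. 141, 2013.

[7] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Linear convergence rate of a class of distributed augmented Lagrangian algorithms," *IEEE Transactions on Automatic Control*, vol. 60, 2015. arXiv:1307.2482.

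[8] S. Cipolla and J. Gondzio, "Random multi-block ADMM: an ALM based view for the QP case," arXiv:2012.09230.

[9] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multi-agent primal-dual optimization," arXiv:1606.01993.

[10] K. Hendrickson and M. Hale, "Towards totally asynchronous primal-dual convex optimization in blocks," arXiv:2004.05142.

[11] S. A. Savari and D. P. Bertsekas, "Finite termination of asynchronous iterative algorithms," *Parallel Computing*, vol. 22, 1996.

[12] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Computational Complexity*, vol. 6, 1996.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] B. Szymanski, Y. Shi, and N. Prywes, "Synchronized distributed termination," *IEEE Transactions on Software Engineering*, vol. 11, 1985.

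[15] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, vol. 30, 2009.

[16] H. Brezis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *Journal of the Mathematical Society of Japan*, vol. 25, 1973.

[17] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed. Springer, 2000.

[18] A. Engelmann and T. Faulwasser, "Feasibility vs. optimality in distributed AC OPF: a case study considering ADMM and ALADIN," arXiv:1904.00868.

## Appendix: Proof of Lemma 9

Let $P$ be the operator of the sequence $\pi$, let $A_0$ be that of a sweep, and set $S=A_0^*A_0$. Reversing a sequence of steps replaces its operator by the adjoint. The matrix of a symmetric cycle is therefore $G=PS^jP^*$. It is self-adjoint and satisfies $0\preceq G\preceq I$, so the same holds for $C$.

Fix $v$ and set $\Gamma^2=\sum_i\|(Kv)_i\|^2/\Lambda_i$. For a contraction $X$, define
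$$[u]_X=\big(\|u\|_K^2-\|Xu\|_K^2\big)^{1/2}.$$
This is a seminorm bounded by $\|u\|_K$. Hence, for any two contractions $X$ and $Y$,
$$[v]_{YX}^2=[v]_X^2+[Xv]_Y^2\le[v]_X^2+\big([v]_Y+\|v-Xv\|_K\big)^2.\tag{13}$$

Consider first the operator $A$ of a sequence in which no node is repeated, and let $\Delta=Av-v$. At each visited node,
$$\Lambda_i\Delta_i+\sum_{l\text{ visited before }i}K_{il}\Delta_l=-(Kv)_i ,$$
while $\Delta_i=0$ at the other nodes. Take the inner product with $\Delta_i$, sum over $i$, and use the fact that the eigenvalues of $K_{ii}$ are at most $\Lambda_i$. With $Z^2=\sum_i\Lambda_i\|\Delta_i\|^2$, this gives
$$Z^2+\|\Delta\|_K^2\le-2\langle\Delta,Kv\rangle\le2Z\Gamma .$$
It follows that $Z\le2\Gamma$, and
$$\|v-Av\|_K\le\Gamma,\qquad[v]_A^2=-2\langle\Delta,Kv\rangle-\|\Delta\|_K^2\le4\Gamma^2.\tag{14}$$

The operator $P^*$ is a product of two operators of this kind. By (13) and (14),
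$$\|v-P^*v\|_K\le2\Gamma,\qquad[v]_{P^*}^2\le13\Gamma^2 .$$
Moreover, $I-S^j\preceq j(I-S)$, so that
$$[v]_{S^{j/2}}^2\le j\,[v]_{A_0}^2\le4j\Gamma^2\le2m\Gamma^2 .$$
A last application of (13) yields
$$\langle v,Cv\rangle_K=[v]^2_{S^{j/2}P^*}\le\big(13+(\sqrt{2m}+2)^2\big)\Gamma^2\le25\,m\,\Gamma^2.\qquad∎$$
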